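# Parameterized Verification of Fault-Dependent Round Bounds in Synchronous Threshold Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many synchronous algorithms are correct only because they run long enough, typically for $t+1$ rounds when $t$ processes may fail. We show that such bounds can be decided exactly, for all numbers of processes and faults, for finite-state algorithms under three assumptions: guards test only the presence or absence of messages, faults are crashes, and the error condition cannot return once it has disappeared. The problem is Ackermann-complete, and it becomes undecidable if any one assumption is dropped. Outside this class we obtain approximations. Under the first assumption alone, the asymptotic number of faults per round needed to sustain an error is a computable real. For arbitrary linear guards, which may also read the round counter, we prove a computable cutoff up to relaxing these guards by any fixed fraction of the system size. Both approximations come from rescaling the size and the duration of a run together.

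## 1 Introduction

Threshold automata have made it possible to verify fault-tolerant distributed algorithms for all system sizes at once [18, 2]. Baumeister, Eichler, Jacobs, Sakr and Völp [4] extended them with resets and decrements in order to reach round-based algorithms. They obtain a semi-decision procedure and apply it to FloodMin [7] and, for partial properties, to phase king [5].

These two algorithms share a difficulty that goes beyond resetting message counters: their number of rounds depends on the number of faults. FloodMin solves $k$-set agreement in $\lfloor t/k\rfloor+1$ rounds, and phase king runs for $t+1$ phases. Their proofs argue that the adversary runs out of faults before the algorithm runs out of rounds. In parameterized model checking, this argument has been supplied by the user, as the assumption that some round is *clean* [1, 23]. The number of rounds is then not checked at all, although one round too few makes the algorithm wrong.

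The $(0,1)$-abstraction of [4, 13] does not close this gap. It records which locations are occupied, but not how many processes are lost when a location is emptied by crashes. That number can depend on the entire past of the run.

In this paper, we determine when the comparison of rounds and faults can be automated. We work with synchronous threshold automata [23], in which the reset of message counters in every round is built into the semantics, and add a round counter that is never reset.

**Contributions.**

1. We decide linear round bounds exactly for automata with presence and absence guards, crash faults and a stable error condition. The problem is Ackermann-complete (Sect. 4).
2. We show that dropping any one of these three assumptions makes it undecidable (Sect. 5).
3. For presence and absence guards, with arbitrary faults and error conditions, we compute the asymptotic number of faults per round to any precision (Sect. 6.3).
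4. For all synchronous threshold automata with a round counter, we prove a cutoff up to a margin of $\delta N$ in the linear guards, where $N$ is the system size and $\delta>0$ is arbitrary (Sect. 6.4).

FloodMin belongs to the class of the first result. Phase king is covered only by the fourth, and hence only up to the margin. All proofs are in Appendix A.

## 2 System Model

**Definition 1.** A *synchronous threshold automaton* (STA) is a tuple $A=(L,\mathcal R,\mathit{Init},\mathit{Err})$, where $L$ is a finite set of locations and $\mathcal R$ is a finite set of rules $\rho=(\mathit{from},\mathit{to},\varphi)$. The guards $\varphi$, the initial condition $\mathit{Init}$ and the error condition $\mathit{Err}$ are built with $\wedge$ and $\vee$ from $\mathit{true}$ and from

- *occupancy atoms* $\mathbf k[l]>0$ and $\mathbf k[l]=0$, and
- *linear atoms* $\mathbf a\cdot\mathbf k+c\,r+d\ge0$ with integer coefficients.

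An STA without linear atoms is an *occupancy automaton*.

**Semantics.** A *configuration* $(\mathbf k,r)$ consists of counters $\mathbf k\in\mathbb N_0^L$ and a round number $r$. Its *support* is the set of occupied locations. In a *step*, every process takes a rule that starts in its location and whose guard holds in $(\mathbf k,r)$, and $r$ increases by one. If some process has no such rule, no step is possible.

A *run* is a finite sequence of steps from a configuration $(\mathbf k,0)\models\mathit{Init}$. Its *length* $T$ is the number of steps, and its *size* $N$ is the number of processes. It is an *error run* if its last configuration satisfies $\mathit{Err}$.

**Faults.** We fix a set $F\subseteq L$ of *faulty* locations that no rule leaves. The number $f$ of *faults* of a run is the number of processes in $F$ at its end. Faulty processes may continue to influence guards, as they do under omission faults.

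**Definition 2.** $A$ has *crash faults* if there is a location $\dagger\in F$ such that every rule starting in $F$ ends in $\dagger$, the rule $(\dagger,\dagger,\mathit{true})$ is present, and no formula mentions $\dagger$.

**Example 1.** Consider a finite-state algorithm in which every process broadcasts in every round and updates its state from the *set* of messages received. For each state $v$, use a location $v$ and a faulty location $v^\circ$ for processes that crash in the coming round. A process may receive a set $S$ if every message in $S$ is sent from an occupied location, and no other message is sent from an occupied location outside $F$. This gives an occupancy automaton with crash faults.

For FloodMin on the values $0,\dots,k$, there are rules from $v$ to $u$ and to $u^\circ$ for all $u\le v$, with guard
$$(\mathbf k[u]>0\vee\mathbf k[u^\circ]>0)\wedge\bigwedge_{u'<u}\mathbf k[u']=0 .$$
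The error condition says that all $k+1$ values are held by processes outside $\dagger$.

**Example 2.** With linear atoms, the parameters $n,t,f$ can be represented by idle processes in locations of their own. The resilience condition then becomes part of $\mathit{Init}$, and a deadline is an atom such as $r\ge t+1$. To express that phase king has at most $f$ faulty kings, take $f$ auxiliary processes and require that at least one of them moves to a sink in every phase with a faulty king.

## 3 Specifications

**Definition 3.** The *round bound problem* is: given $A$, $F$ and integers $p,q\ge1$, $b\ge0$, decide whether every error run satisfies
$$qT\le pf+b .$$
An error run that does not is a *violation*.

**Definition 4.** $A$ is *stable* if no step leads from a configuration that violates $\mathit{Err}$ to one that satisfies it.

In a stable automaton, every prefix of an error run is an error run. The bound therefore holds if and only if, for every $t$, no run with at most $t$ faults is in error after exactly $\lfloor(pt+b)/q\rfloor+1$ rounds. So $T\le f$ says that $t+1$ rounds suffice, and $kT\le f$ is the correctness statement of FloodMin.

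FloodMin is stable because no new values arise. The condition "some live process is undecided" is stable whenever decisions are irrevocable.

For occupancy automata, a resilience condition such as $n>t$ or $n>2t$ needs no linear atom. We add to $\mathit{Err}$ that some process is not faulty, which preserves stability. By Lemma 1 below, that process can be copied as often as the condition requires.

**Definition 5.** For rational $\delta>0$, the *relaxation* $A^\delta$ replaces every linear atom $\theta\ge0$ by $\theta\ge-\delta\sum_l\mathbf k[l]$. Occupancy atoms are unchanged.

Every error run of $A$ is an error run of $A^\delta$.

## 4 Checking Round Bounds under Crash Faults

Throughout this section, $A$ is a stable occupancy automaton with crash faults.

### 4.1 Runs as a Well-Structured System

The *slack* of a run is $s=pf+b-qT$, so violations are the error runs with negative slack. The *summary* of a run is the triple $(V,\mathbf x,s)$, where $V$ is its last support and $\mathbf x$ is its last counter vector restricted to $L\setminus F$.

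The summary determines the possible continuations. Guards depend only on $V$, and all faulty processes move to $\dagger$. A step in which $j$ processes enter $F$ changes the slack by $pj-q$. We can thus speak of the *successors* of a summary. We order summaries by
$$(V,\mathbf x,s)\preceq(V',\mathbf x',s')\iff V=V',\ s=s',\ \mathbf x\le\mathbf x' .$$

**Lemma 1 (Cloning).** *Let $l$ be occupied at time $i$ of a sequence of steps. One can add a process that is in $l$ at time $i$ without changing any support. This adds at most one fault, and none up to time $i$ if $l\notin F$.*

Hence the reachable summaries are upward closed. But $\preceq$ is not a well-quasi-order, because the slack is unbounded. The next lemma removes this obstacle. Put
$$M=|L|+2^{|L|}|\mathcal R|,\qquad B=pM+b,\qquad D=B+q+|\mathcal R| .$$

**Lemma 2 (Bounded slack).** *If there is a violation, then there is one whose proper prefixes all have slack in $[0,B]$.*

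Stability gives the lower bound. For the upper bound, an adversary who has wasted many faults could have reached the same support cheaply, and the repair costs at most $M$ faults however long the rest of the run is.

### 4.2 The Algorithm

Algorithm 1 explores summaries forwards. It keeps only those that are not above a known one, and it supplies additional processes by cloning just before they are needed. The maximum in Line 7 is taken componentwise.

```
Algorithm 1: Round Bound Checking
1  Todo ← summaries of runs of length 0 with all counters ≤ D;  Kept ← ∅
2  while Todo ≠ ∅ do
3     remove some σ = (V, x, s) from Todo
4     if V ⊨ Err and s < 0 then return "violated"
5     if V ⊨ Err and s ≤ B and no σ' ∈ Kept has σ' ⪯ σ then
6        add σ to Kept
7        for all y with the support of x and x ≤ y ≤ max(x, D) do
8           add all successors of (V, y, s) to Todo
9  return "bound holds"
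```

### 4.3 Correctness

**Theorem 1.** *Algorithm 1 decides the round bound problem for stable occupancy automata with crash faults. The problem is Ackermann-complete, and hardness holds already for the bound $T\le f$.*

## 5 Limits of Exact Checking

Each assumption of Theorem 1 is needed.

**Theorem 2.** *The round bound problem is undecidable for each of the following classes:*

1. *stable STAs with crash faults, even if all linear atoms have the form $\mathbf k[l]\le1$;*
2. *occupancy automata with crash faults;*
3. *stable occupancy automata.*

*In the third class, it is also undecidable whether all error runs satisfy $T\le f+g(f)$, for any fixed function $g\ge0$ with $g(f)=o(f)$.*

A tight round bound forces the adversary to spend exactly one fault per round. With crashes, this gives counters with exact decrements and unreliable increments. If faulty processes stay visible, they provide a second copy of each counter that errs in the opposite direction. The two copies together simulate a reliable counter.

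## 6 Round Bounds via Rescaling

Theorem 2 leaves room for answers with a linear margin. To obtain them, we express the number of processes that a run needs by a weighted automaton, and then show that the words of such an automaton can be rescaled.

### 6.1 Counting Processes by Cuts

A word $X_1\cdots X_T$ of nonempty sets of rules is *matching* if the set of targets of $X_i$ equals the set of sources of $X_{i+1}$ for all $i<T$. A *trajectory* picks one rule from each $X_i$, each starting where the previous one ends. Every occurrence of a rule in a matching word lies on a trajectory.

A *cut* is a sequence $U_0,\dots,U_T\subseteq L$ such that $\rho\in X_i$ and $\rho.\mathit{to}\in U_i$ imply $\rho.\mathit{from}\in U_{i-1}$. The occurrence of $\rho$ in $X_i$ *crosses* the cut if $\rho.\mathit{from}\in U_{i-1}$ and $\rho.\mathit{to}\notin U_i$.

**Lemma 3.** *Give each rule occurrence in a matching word a positive integer demand, and let $G\subseteq L$. Among all multisets of trajectories that meet the demands, the least number of trajectories ending in $G$ equals the largest total demand crossing a cut with $U_T\supseteq L\setminus G$.*

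The clean-round argument corresponds to the single cut $U_i=L\setminus F$. The other cuts account for processes that must be kept apart long before they fail.

### 6.2 Rescaling

A *max-plus automaton* is a finite automaton with integer weights on its transitions. We write $\mu(w)[s,s']$ for the largest weight of a path from $s$ to $s'$ reading $w$, and $-\infty$ if there is none. Cuts are the paths of such an automaton whose states are the subsets of $L$. The weight of a transition is its number of crossing rules.

**Lemma 4 (Rescaling).** *Given a max-plus automaton over $\Sigma$ and a morphism $h$ from $\Sigma^+$ to a finite semigroup, one can compute $C$ and $\gamma\in(0,1)$ with the following property. For every $w\in\Sigma^+$ and real $T\ge1$ there is a word $w'$ over the letters occurring in $w$ such that $h(w')=h(w)$ and, with $E=C\,T\min(T,|w|)^{-\gamma}$,*
$$\bigl||w'|-T\bigr|\le E,\qquad \mu(w')[s,s']\le\frac{T}{|w|}\,\mu(w)[s,s']+E\quad\text{for all }s,s'.$$

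The lemma both shortens and lengthens words, and one word $w'$ serves all pairs of states.

### 6.3 The Number of Faults per Round

**Theorem 3.** *Let $A$ be an occupancy automaton, with any set $F$, that has arbitrarily long error runs. There is a real $\kappa\ge0$, computable from $A$ and $F$ to any precision, and there are computable $C$ and $\gamma\in(0,1)$ such that:*

1. *every error run satisfies $f\ge\kappa T-CT^{1-\gamma}$;*
2. *for every $T\ge1$, some error run has length within $CT^{1-\gamma}$ of $T$ and at most $\kappa T+CT^{1-\gamma}$ faults.*

If $\kappa>0$, the longest error run with at most $t$ faults thus has length $t/\kappa+O(t^{1-\gamma})$. If $\kappa=0$, no linear round bound holds.

### 6.4 Cutoffs for Linear Guards

**Theorem 4.** *Given an STA $A$ and a rational $\delta>0$, one can compute $N_0$ such that, if $A$ has an error run of some size $N\ge N_0$, then $A^\delta$ has an error run of every size $N'\ge N_0$.*

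For a fixed size, the existence of an error run is decidable, since large round numbers all satisfy the same atoms. We can therefore check $A$ at the sizes below $N_0$ and $A^\delta$ at size $N_0$.

**Corollary 1.** *There is an algorithm that, given $A$ and $\delta$, either proves that $A$ has no error run of any size, or returns an error run of $A^\delta$.*

The margin applies to all linear atoms, including deadlines and resilience conditions. The corollary is therefore informative when $t$ is a constant fraction of $n$. Occupancy atoms remain exact, so a single faulty king still has to be paid for.

## 7 Related Work

Safety of threshold automata with monotone variables is decidable [18] and its complexity is known [2]. Decrements make it undecidable [19]. Stoilkovska et al. [23] introduced STAs, proved reachability undecidable, and verified algorithms with bounded diameter. Theorem 2(1) is a variant of their undecidability result, included for completeness. Their work and the abstraction method of Aminof et al. [1] use clean-round assumptions.

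Eichler and Jacobs [12] obtain a decision procedure when the number of synchronous steps is statically bounded. Bertrand, Ghorpade and Rubin [6] reduce asynchronous round-based algorithms to counter systems, for which model checking remains undecidable. We are not aware of an earlier decision procedure that compares an unbounded number of rounds with the number of faults.

Cloning is the usual copycat argument behind precise $(0,1)$-abstractions [13], and Algorithm 1 follows the pattern of saturation in well-structured systems [15]. The new ingredient there is Lemma 2. Detecting unfaithful counter operations through a budget is familiar from lossy counter machines [21].

Reading the cuts of a layered network with a weighted automaton is an idea of Colcombet, Fijalkow and Ohlmann [10], who treat maximum flows; see also [17]. We need the dual problem of minimum flows. Factorization forests were used for the approximate comparison of distance automata by Colcombet and Daviaud [8], and for the growth exponents of max-plus automata in [9]. Daviaud, Guillon and Merlet [11] study the joint spectral radius of tropical matrices, which is the analogue of $\kappa$. Lemma 4 belongs to this line of work. Its particular feature is that it produces a word of prescribed length, with an explicit error, for all matrix entries at once.

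## 8 Conclusion

For finite-state algorithms with presence and absence guards, crash faults and a stable error condition, the claim that $t+1$ rounds suffice can be decided with no clean-round assumption. None of the three restrictions can simply be removed. Without them, verification remains possible up to any linear margin.

The results are theoretical. We have not implemented Algorithm 1, and the cutoff of Theorem 4 is far too large for direct use. The complexity of the approximate problems remains open.

## References

1. B. Aminof, S. Rubin, I. Stoilkovska, J. Widder, F. Zuleger. Parameterized model checking of synchronous distributed algorithms by abstraction. VMCAI 2018.
2. A. R. Balasubramanian, J. Esparza, M. Lazić. Complexity of verification and synthesis of threshold automata. ATVA 2020.
3. I. Bárány, V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. 41, 1981.
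4. T. Baumeister, P. Eichler, S. Jacobs, M. Sakr, M. Völp. Parameterized verification of round-based distributed algorithms via extended threshold automata. FM 2024.
5. P. Berman, J. A. Garay, K. J. Perry. Towards optimal distributed consensus. FOCS 1989.
6. N. Bertrand, P. Ghorpade, S. Rubin. Parameterized verification of asynchronous round-based distributed algorithms via reduction to finite-counter systems. arXiv:2606.27867.
7. S. Chaudhuri, M. Herlihy, N. Lynch, M. Tuttle. Tight bounds for k-set agreement. J. ACM 47, 2000.
8. T. Colcombet, L. Daviaud. Approximate comparison of distance automata. STACS 2013.
9. T. Colcombet, L. Daviaud, F. Zuleger. Size-change abstraction and max-plus automata. MFCS 2014.
10. T. Colcombet, N. Fijalkow, P. Ohlmann. Controlling a random population. FoSSaCS 2020.
11. L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. MFCS 2017.
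12. P. Eichler, S. Jacobs. Modular parameterized model checking of threshold-based distributed algorithms. arXiv:2611.07919.
13. P. Eichler, S. Jacobs, C. Weil-Kennedy. Parameterized verification of systems with precise (0,1)-counter abstraction. VMCAI 2025.
14. D. Figueira, S. Figueira, S. Schmitz, Ph. Schnoebelen. Ackermannian and primitive-recursive bounds with Dickson's lemma. LICS 2011.
15. A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! Theor. Comput. Sci. 256, 2001.
16. L. R. Ford, D. R. Fulkerson. Flows in Networks. Princeton University Press, 1962.
17. H. Gimbert, C. Mascle, P. Totzke. Optimal sequential flows. arXiv:2511.13806.
18. I. Konnov, H. Veith, J. Widder. On the completeness of bounded model checking for threshold-based distributed algorithms: Reachability. Inf. Comput. 252, 2017.
19. J. Kukovec, I. Konnov, J. Widder. Reachability in parameterized systems: All flavors of threshold automata. CONCUR 2018.
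20. M. Minsky. Computation: Finite and Infinite Machines. Prentice-Hall, 1967.
21. Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. MFCS 2010.
22. I. Simon. Factorization forests of finite height. Theor. Comput. Sci. 72, 1990.
23. I. Stoilkovska, I. Konnov, J. Widder, F. Zuleger. Verifying safety of synchronous fault-tolerant algorithms by bounded model checking. TACAS 2019.

## A Proofs

### A.1 Decidability

**Proof of Lemma 1.** Choose a process that is in $l$ at time $i$, and add one that takes the same rule in every step. Supports are unchanged, and hence so are the values of all formulas. If $l\notin F$, the new process is not faulty up to time $i$, because no rule leaves $F$. ∎

**Proof of Lemma 2.** Choose a violation $\pi$ of least length $T$ and, among these, of least slack. Let $(V_i,\mathbf x_i,s_i)$ be the summary of its prefix of length $i$. By stability all prefixes are error runs, so $s_i\ge0$ for $i<T$.

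Suppose that $s_i>B$. Let $\pi'$ be a shortest run that ends with support $V_i$. Its length $j$ is at most $i$. Any matching word of enabled rule sets can be executed with one process per rule occurrence. So no support repeats in $\pi'$, since otherwise we could remove the part in between. Thus $j<2^{|L|}$, and we may assume that $\pi'$ has at most $M$ processes.

Let $\pi'$ have $f'$ faults and final non-faulty counters $\mathbf x'$, so that $f'+\|\mathbf x'\|_1\le M$. Put $\mathbf z=\max(\mathbf x',\mathbf x_i)$. By Lemma 1, we can raise the final counters of $\pi'$ to $\mathbf z$ with no new fault. We can also raise the initial counters of the suffix of $\pi$ from $\mathbf x_i$ to $\mathbf z$, at the cost of at most $\|\mathbf x'\|_1$ new faults.

Joining the two gives an error run of length $j+T-i\le T$. Its slack is at most
$$p\,(f'+\|\mathbf x'\|_1)+b+(s_T-s_i)\le B+s_T-s_i<s_T .$$
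This contradicts the choice of $\pi$. ∎

**Proof of Theorem 1, upper bound.**

*Soundness.* By Lemma 1, everything added to Todo is the summary of a run. So Line 4 reports only real violations.

*Completeness.* Suppose the algorithm returns "bound holds" although a violation exists. Take one as in Lemma 2, with summaries $\sigma_i=(V_i,\mathbf x_i,s_i)$ for $0\le i\le T$. As $b\ge0$, we have $T\ge1$. We show by induction that some summary $\preceq\sigma_i$ enters Todo. For $i=T$ this triggers Line 4, a contradiction.

Since $s_0\le B$, there are at most $M\le D$ initial faults. Lowering all positive non-faulty counters to 1 gives a summary $\preceq\sigma_0$ that is added in Line 1.

Now let $i<T$. By induction, Kept eventually contains some $(V_i,\mathbf x,s_i)$ with $\mathbf x\le\mathbf x_i$. At most $B+q$ processes enter $F$ in the step from $\sigma_i$ to $\sigma_{i+1}$, because $s_i\ge0$ and $s_{i+1}\le B$.

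From this step, remove processes that stay outside $F$, one at a time. Continue as long as every used rule remains used and every location $l\notin F$ keeps at least $\mathbf x[l]$ processes. At the end, $l$ holds either exactly $\mathbf x[l]$ processes or at most $|\mathcal R|+B+q=D$. The remaining vector $\mathbf y$ is therefore considered in Line 7, and the reduced step leads to a summary $\preceq\sigma_{i+1}$.

*Termination.* List the elements of Kept in order of insertion. No element is $\preceq$ a later one. Their components $(V,s)$ range over a finite set, since $0\le s\le B$. Lines 7–8 increase the norm $\|\mathbf x\|_1$ by at most $|L|D$, so the $j$-th element has norm at most $j|L|D$.

Bad sequences over $\mathbb N_0^d$ times a finite set, with linearly growing norms, have length at most Ackermannian in $d$ and the other parameters [14]. Each kept summary contributes only elementarily many summaries to Todo. So the algorithm runs in Ackermannian time. ∎

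### A.2 Lower Bounds

We describe the automata by *programs*. A program has a finite control graph with an initial node, and a finite set of *places*, including a place $\mathit{pool}$ in which all processes start. Each edge $\tau$ has a set of *permitted* moves between places, some of which are *mandatory*. When $\tau$ is executed, every process makes a permitted move, and every mandatory move is made at least once.

Unless stated otherwise, an edge permits exactly its mandatory moves and staying in place. An edge *tests a place for emptiness* by permitting no move from it, not even staying.

A program translates in polynomial time into an occupancy automaton. The locations are a start location, $\dagger$, and the pairs $(\tau,m)$ with $m$ permitted by $\tau$. Such a pair holds the processes that have just made move $m$ in $\tau$. The formula $\mathit{Ok}$ says that, ignoring $\dagger$, one of the following holds:

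- exactly the start location is occupied;
- for some edge $\tau$, the occupied locations form a nonempty set of pairs $(\tau,m)$ that includes all mandatory moves of $\tau$.

There is a rule from $(\tau,m)$ to $(\tau',m')$ whenever $\tau'$ follows $\tau$ and $m'$ starts where $m$ ends. The start location has the analogous rules for the initial node and $\mathit{pool}$, and initially only the start location is occupied.

A pair $(\tau,m)$ is faulty if $m$ ends in a faulty place. If $m$ ends in the special faulty place $\mathit{crash}$, the only rule from $(\tau,m)$ leads to $\dagger$. All rules have guard $\mathit{Ok}$, except for the loop at $\dagger$.

With $\mathit{Err}=\mathit{Ok}$, the automaton is stable, and its error runs of length $T$ correspond to executions of $T$ edges. It has crash faults if $\mathit{crash}$ is the only faulty place.

We reduce from counter machines with operations $\mathit{inc}(i)$, $\mathit{dec}(i)$ and $\mathit{zero}(i)$, started with all counters zero. Halting is undecidable, also when the machine is required to halt with all counters zero [20].

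**Proof of Theorem 1, lower bound.** Control-state reachability is Ackermann-hard for *lossy* machines, whose counters may decrease spontaneously [21]. Call a machine *gainy* if its counters may increase arbitrarily after each operation.

Reverse a lossy machine, exchanging $\mathit{inc}$ and $\mathit{dec}$. Prepend one zero test, after which the counters can take arbitrary values, and append zero tests of all counters. The resulting gainy machine halts if and only if the lossy machine reaches its target. So halting of gainy machines is Ackermann-hard.

Given a gainy machine, use its control graph and the places $\mathit{pool}$, $\mathit{crash}$ and $C_i$ for each counter $i$. Every edge additionally permits all moves $\mathit{pool}\to C_j$. The mandatory moves are:

| Operation | Mandatory moves | Test |
|---|---|---|
| $\mathit{inc}(i)$ | $\mathit{pool}\to C_i$, $\mathit{pool}\to\mathit{crash}$ | |
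| $\mathit{dec}(i)$ | $C_i\to\mathit{crash}$ | |
| $\mathit{zero}(i)$ | $\mathit{pool}\to\mathit{crash}$ | $C_i$ empty |

Add a final edge without crashes from the halting node to a new node without successors. Every other edge costs at least one fault. Hence $T>f$ holds exactly for the executions that take the final edge and have one crash in each earlier step. In such an execution, the numbers of processes in the places $C_i$ form a halting run of the gainy machine. Conversely, every halting run arises in this way from a sufficiently large pool. ∎

**Proof of Theorem 2.**

(1) Use the program above without the additional moves into the $C_j$. Add to $\mathit{Ok}$ that each location $(\tau,\mathit{pool}\to C_i)$ holds at most one process. Increments are now exact, so $T\le f$ fails if and only if the reliable machine halts.

(2) Use the same places, with the following edges.

- An increment is an edge with mandatory move $\mathit{pool}\to C_i$.
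- A decrement is an edge with mandatory move $C_i\to\mathit{crash}$.
- A zero test is two consecutive edges. The first tests $C_i$ for emptiness and has mandatory move $\mathit{pool}\to\mathit{crash}$. The second does nothing.
- A final edge from the halting node to a new node tests all $C_i$ for emptiness.

Let $\mathit{Err}$ be the disjunct of $\mathit{Ok}$ for the final edge.

Consider an error run with $n_+$ increments, $n_-$ decrements and $n_0$ zero tests, in which $u$ processes pass through the places $C_i$. All of these processes crash, so $u\ge n_+$, $u\ge n_-$ and $f\ge u+n_0$. Therefore
$$T=n_++n_-+2n_0+1\le2f+1 .$$
Equality holds exactly when every mandatory move is made by a single process. So $T\le2f$ fails if and only if the machine halts with all counters zero.

(3) Use non-faulty places $\mathit{pool}$ and $C_i$, and faulty places $C_i'$ and $Z$.

| Operation | Mandatory moves | Test |
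|---|---|---|
| $\mathit{inc}(i)$ | $\mathit{pool}\to C_i$, $\mathit{pool}\to C'_i$ | |
| $\mathit{dec}(i)$ | $C_i\to Z$, $C'_i\to Z$ | |
| $\mathit{zero}(i)$ | $\mathit{pool}\to Z$ | $C_i$ empty |

A restart edge leads from the halting node to the initial node. It moves all processes in $C_i$ to $\mathit{pool}$ and all processes in $C'_i$ to $Z$, and so creates no fault. Every other edge creates at least one.

Consider a pass from the initial node to the halting node with exactly one new fault per step. Let $v_i$ be the number of increments minus the number of decrements of counter $i$ so far in this pass. Increments of $C_i'$ and decrements of $C_i$ are exact, and the other two operations move at least one process. By induction,
$$|C'_i|\le v_i\le|C_i| .$$
A decrement needs $C'_i\neq\emptyset$, hence $v_i>0$. A zero test needs $C_i=\emptyset$, hence $v_i=0$. So the pass is a halting run of the reliable machine.

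If the machine does not halt, every completed pass thus contains an extra fault, which pays for its restart. All error runs then satisfy $T\le f$.

If it halts in $n\ge1$ steps, then for every $j$ there is an error run with $f=jn$ and $T=f+f/n$. For large $j$, this exceeds $f+g(f)$. ∎

### A.3 Cuts and Rescaling

**Proof of Lemma 3.** A trajectory that has left a cut never re-enters it. So it crosses at most once, and if it does, it ends outside $U_T$ and hence in $G$. This shows that the minimum is at least the maximum.

For the converse we use the min-flow max-cut theorem [16]. Consider an acyclic network with nonnegative integer lower bounds and no capacities, in which every edge lies on a source–sink path. The least value of a feasible integral flow equals the largest sum of lower bounds on the edges leaving a vertex set that contains the source, omits the sink, and has no entering edge.

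Let $U_i^*$ be the set of locations from which one can follow $X_{i+1}\cdots X_T$ and end outside $G$, with $U_T^*=L\setminus G$. Call an occurrence of $\rho$ in $X_i$ *free* if $\rho.\mathit{to}\in U^*_i$.

Apply the theorem to the layered graph of the word, with a source and a sink attached. Use lower bound 0 on the attached edges and on free occurrences, and the demands elsewhere. For some $n$, we obtain $n$ trajectories that meet the non-free demands, and a cut $(U_i)$ crossed by non-free demand $n$.

The free demands can be met by further trajectories that end outside $G$, so the minimum is at most $n$. The sequence $(U_i\cup U_i^*)$ is a cut that is still crossed by the same non-free occurrences, so the maximum is at least $n$. ∎

**Proof of Lemma 4.** We use two published results.

- *Simon [22].* For a morphism to a finite semigroup $S$, every nonempty word has a factorization tree of height at most $H=9|S|$. Its leaves are letters, and every inner node has either two children or children that all have the same idempotent image.
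- *Bárány and Grinberg [3].* Let $P_1,P_2,\dots$ be subsets of the unit ball of a norm on $\mathbb R^d$, each with 0 in its convex hull. Then one can pick $v_i\in P_i$ such that all partial sums have norm at most $2d$.

Add two isolated states to the automaton, with loops of weight $+1$ and $-1$ on every letter. The inequalities for these states bound the length from both sides. Let $m$ be the number of states, and let $W\ge1$ bound the absolute values of the weights. Refine $h$ so that $h(u)$ determines which entries of $\mu(u)$ are finite, and let $S$ be its target.

*Step 1: bounded factors.* Fix $\lambda\in[\frac12,2]$ and an integer $g\ge2$. Call $u'$ a *copy of $u$ with error $E$* if it uses only letters of $u$, has the same image under $h$, and satisfies $\mu(u')\le\lambda\mu(u)+E$ entrywise. Errors add up under concatenation. Put $G_j=(14m^2g^2)^j$.

*Claim.* A word $u$ with a tree of height at most $j$ has a copy with error $W(5j|u|/g+G_j)$.

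A letter is a copy of itself with error $W$. Assume the claim for $j$, and consider a tree of height $j+1$. If the root has at most $2g$ children, concatenate their copies.

Otherwise all children have the same idempotent image $e$. Choose a residue modulo $g$ such that the children at these positions have total length at most $|u|/g$. Call them *separators*, and write
$$u=c_0z_1c_1\cdots z_nc_n ,$$
where the $z_i$ are the separators. Each inner chunk $c_1,\dots,c_{n-1}$ consists of $g-1$ children, and $c_0,c_n$ of at most $g-1$. An inner chunk is *short* if its length is at most $\ell=g^2G_j$.

For each chunk that is not short, let $c'_i$ be the concatenation of the copies of its children. The error is at most $W(5j|c_i|/g+gG_j)$. For inner chunks this is at most $W(5j+1)|c_i|/g$.

Write $s\to s'$ if words with image $e$ have a path from $s$ to $s'$. This relation is transitive. The states with $s\to s$ fall into at most $m$ *classes* of mutually related states. For a class $Q$ and a short chunk $c$, let
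$$\omega_Q(c)=\max_{s,s'\in Q}\mu(c)[s,s'] ,$$
so that $|\omega_Q(c)|\le W\ell$.

Apply the Bárány–Grinberg theorem in the maximum norm to the sets $\{-\lambda\,\omega(c_i),\,(2-\lambda)\,\omega(c_i)\}$, where $\omega(c_i)$ is the vector indexed by classes. We obtain $\nu_i\in\{0,2\}$ such that, for every class $Q$ and every interval $I$ in the sequence of short chunks,
$$\Bigl|\sum_{i\in I}(\nu_i-\lambda)\,\omega_Q(c_i)\Bigr|\le8mW\ell. \tag{1}$$

If $\nu_i=2$, let $c_i'=c_ic_i$. If $\nu_i=0$, let $c'_i$ be the shortest child in $c_i$, which has length at most $2|c_i|/g$. In both cases $h(c'_i)=e$. Put $u'=c'_0z_1c'_1\cdots z_nc'_n$.

Take any path on $u'$, and let $s_i^-$ and $s_i^+$ be its states before and after $c_i'$. Call a short chunk *steady* if $s_i^+\to s_i^-$, in which case both states lie in one class. If a short chunk is not steady, then by transitivity $s_i^-$ does not occur at the start of a later inner chunk. So at most $m$ short chunks are not steady. Also by transitivity, the steady chunks of each class form an interval in the sequence of short chunks.

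We now build a path on $u$ with the same end points. On a steady chunk of class $Q$, use a path of weight $\omega_Q(c_i)$ between two states of $Q$. On every other chunk, use a heaviest path from $s_i^-$ to $s_i^+$. States have only been exchanged within classes, so these pieces can be joined across the separators.

It remains to bound the weight of the path on $u'$ minus $\lambda$ times the weight of the path on $u$.

- On a steady chunk of class $Q$, the path on $u'$ has weight at most $\nu_i\,\omega_Q(c_i)+2W|c_i|/g$. Indeed, if $\nu_i=2$, the state between the two copies also lies in $Q$. By (1), the steady chunks contribute at most $8m^2W\ell$ in total, plus $2W|c_i|/g$ each.
- The other short chunks contribute at most $4W\ell$ each, so at most $4mW\ell$ in total.
- The separators contribute at most $3W|u|/g$.
- The remaining chunks contribute the errors of their copies.

The sum is at most
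$$W\bigl(5(j+1)|u|/g+2gG_j+12m^2\ell\bigr)\le W\bigl(5(j+1)|u|/g+G_{j+1}\bigr),$$
which proves the claim.

Now put $\gamma=1/(2H+1)$ and $g=\lceil|u|^\gamma\rceil+1$. For a computable $C_0$, every word $u$ then has, for every $\lambda\in[\frac12,2]$, a copy $u'$ with error $C_0|u|^{1-\gamma}$. In particular, $\bigl||u'|-\lambda|u|\bigr|\le C_0|u|^{1-\gamma}$.

*Step 2: arbitrary factors.* Choose $T_0$ with $C_0(T_0/2)^{-\gamma}\le\frac1{10}$. For $|u|\ge T_0/2$, the copy satisfies $|u'|/|u|\in[\lambda-\frac1{10},\lambda+\frac1{10}]$. Since finite entries of $\mu(u)$ are at most $W|u|$ in absolute value, we also get
$$\frac{\mu(u')}{|u'|}\le\frac{\mu(u)}{|u|}+3(W+1)C_0|u|^{-\gamma}. \tag{2}$$

Suppose that $|w|,T\ge T_0$. Starting from $w$, take copies with $\lambda=\frac12$ while the length exceeds $2T$, or with $\lambda=2$ while it is below $T/2$. This ends with a word $u$ whose length lies in $[T/2,2T]$. Let $w'$ be a copy of $u$ for $\lambda=T/|u|$. Then $\bigl||w'|-T\bigr|\le C_0(2T)^{1-\gamma}$.

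The lengths of the words that were copied change geometrically and are at least $\min(T,|w|)/2$. So the errors in (2) sum to $O(\min(T,|w|)^{-\gamma})$, with a computable constant. Multiplying by $|w'|$ gives the required inequality.

If $\min(T,|w|)<T_0$, delete factors of $w$ between prefixes with equal image until at most $|S|$ letters remain. All quantities in the statement are then $O(T)$, and a sufficiently large $C$ covers this case. ∎

### A.4 Approximation

**Proof of Theorem 3.** Let $\mathcal W$ be the set of nonempty words of rule sets used by error runs. A word belongs to $\mathcal W$ exactly when it is matching, its first sources satisfy $\mathit{Init}$, each letter is enabled on its own set of sources, and its last targets satisfy $\mathit{Err}$. So $\mathcal W$ is regular. Let $h$ recognize it.

Let $\phi(w)\le|\mathcal R||w|$ be the least number of faults of a run with word $w$. By Lemma 3 with unit demands and $G=F$, it is the maximum of a fixed set of entries of $\mu(w)$ in the automaton of cuts. Define
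$$\kappa=\liminf_{w\in\mathcal W,\ |w|\to\infty}\frac{\phi(w)}{|w|},$$
and take $C,\gamma$ from Lemma 4.

Let $w\in\mathcal W$ be long enough that $\varepsilon=C|w|^{-\gamma}\le\frac12$. Rescaling $w$ with $T\to\infty$ gives arbitrarily long words in $\mathcal W$, and hence
$$\kappa\le\frac{\phi(w)/|w|+\varepsilon}{1-\varepsilon}\le\frac{\phi(w)}{|w|}+2(|\mathcal R|+1)\varepsilon .$$
This is the first statement. The shorter words are covered by enlarging the constant.

For the second statement, fix $T$ and rescale longer and longer words whose ratios tend to $\kappa$. The results have length within $CT^{1-\gamma}$ of $T$, and satisfy $\phi(w')\le(\kappa+o(1))T+CT^{1-\gamma}$. There are only finitely many words of these lengths, so one of them satisfies the bound without the $o(1)$.

By the two statements, for large $T$ the least ratio $\phi(w)/|w|$ over $w\in\mathcal W$ with $T/2\le|w|\le2T$ differs from $\kappa$ by $O(T^{-\gamma})$. The constant and the threshold for $T$ are computable. So $\kappa$ is computable. ∎

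**Proof of Theorem 4.** Let $\Lambda\ge1$ be an integer that bounds the absolute values of all coefficients and constants in linear atoms. Fix an integer $K\ge2$ with
$$K\ge\Lambda\,(4|\mathcal R|+4\Lambda+6)/\delta .$$
We choose $N_0\ge4K$ below. Take an error run of size $N\ge N_0$, and let $N'\ge N_0$. A run of length 0 is scaled by rounding its counters while keeping its support, which suffices for large $N_0$. So assume that the length is positive.

*Encoding.* Encode a step by a letter $(X,\beta)$. Here $X$ is the set of rules used and, if $x(\rho)$ processes take $\rho\in X$,
$$\beta(\rho)=\lfloor K(x(\rho)-1)/N\rfloor .$$
Then
$$1+\beta(\rho)N/K\le x(\rho)<1+(\beta(\rho)+1)N/K. \tag{3}$$
The alphabet depends only on $A$ and $K$. Let $w$ be the word of the run.

Extend the automaton of cuts to states $(U,Y)$, where $Y$ accumulates the values $\beta$ of the crossing rules and is capped at $K+1$. The weight is still the number of crossing rules. At most $N$ processes cross a cut. By (3), every path on $w$ from a state $(U,0)$ to a state $(U',Y)$ therefore satisfies
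$$Y\le K\quad\text{and}\quad\text{weight}\le(1-Y/K)\,N. \tag{4}$$

Let $h$, with target $S$, record the first letter, the last letter, whether the word is matching, and which entries of $\mu$ are finite. Take $C,\gamma$ from Lemma 4.

*Rescaling.* Put
$$\Delta=\lfloor N/K\rfloor,\qquad J=4\Lambda K,\qquad\lambda=(1-1/K)\,N'/N .$$
Write $w=w_1\cdots w_jz$ with $|w_i|=\Delta$, where $j\le J$ is as large as possible.

Rescale each $w_i$ to target length $\lambda\Delta$, obtaining $w_i'$. If $z$ is nonempty, shorten it to a word $z'$ of length at most $|S|$, with the same image and using only letters of $z$. Put $w'=w_1'\cdots w'_jz'$, so that $h(w')=h(w)$.

Both $\Delta$ and $\lambda\Delta$ are at least $N_0/(4K)$, and $\lambda\Delta\le N'/K$. So the error of each block is
$$E\le C\,(N_0/(4K))^{-\gamma}\,N'/K .$$
We can therefore compute $N_0$ such that
$$JE+|\mathcal R||S|\le N'/K\qquad\text{for all }N,N'\ge N_0 .$$

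Weights are nonnegative, so $\mu(z')\le\lambda\mu(z)+|\mathcal R||S|$. Hence $\mu(w')\le\lambda\mu(w)+N'/K$.

*The new run.* Give each rule occurrence in $w'$ the demand $1+\lfloor\lambda\beta(\rho)N/K\rfloor$. By (4), every cut of $w'$ has some value $Y\le K$, and the demand crossing it is at most
$$\lambda(1-Y/K)N+N'/K+\lambda YN/K=N' .$$
By Lemma 3 with $G=L$, at most $N'$ trajectories meet all demands. We add copies to obtain exactly $N'$.

*Comparing counters.* Match each new step with an original step that has the same letter and lies in the corresponding block, or in $z$. Let $x'$ and $x$ be their vectors of rule multiplicities.

Both $x/N$ and $x'/N'$ have sum 1, and both dominate $(1-1/K)\beta/K$. By (3), the latter vector has sum at least $1-(2|\mathcal R|+1)/K$. Hence the configurations before the two steps have the same support and satisfy
$$\|\mathbf k/N-\mathbf k'/N'\|_1\le(4|\mathcal R|+2)/K .$$
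The same holds for the two initial configurations and for the two final configurations, because the first and last letters are preserved.

*Comparing round numbers.* For an original round number $r$, put $\bar r=\min(r,J\Delta)$. We have $J\Delta>2\Lambda N\ge|\mathbf a\cdot\mathbf k+d|$. So a linear atom that holds in $(\mathbf k,r)$ also holds in $(\mathbf k,\bar r)$.

For matched configurations, the block structure gives $|r'-\lambda\bar r|\le\lambda\Delta+N'/K$. This includes those in $z$ and at the end of the run, since either $|z|<\Delta$ or $j=J$. As $\bar r\le4\Lambda N$, it follows that
$$|r'/N'-\bar r/N|\le(4\Lambda+2)/K .$$

*Guards.* Let $\theta\ge0$ be a linear atom that holds in an original configuration. Its constant term contributes at most $2\Lambda/K$ to the difference of the normalized values. In the matched configuration, therefore,
$$\frac{\theta(\mathbf k',r')}{N'}\ge\frac{\theta(\mathbf k,\bar r)}{N}-\frac{\Lambda\,(4|\mathcal R|+4\Lambda+6)}{K}\ge-\delta .$$

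Occupancy atoms have the same values in matched configurations, and all formulas are monotone in their atoms. So every rule used is enabled in $A^\delta$, and the relaxed initial and error conditions hold. The trajectories form an error run of $A^\delta$ of size $N'$. ∎
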